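# How to Collaborate Without Forming Groups: Near-Minimax Generalization for Every Coalition in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), self-interested clients are often partitioned by gradient similarity, in the hope that no set of clients would do better on its own. We determine how closely this goal can be met for strongly convex Lipschitz losses under arbitrary heterogeneity. Our benchmark is the minimax excess risk that a coalition could attain alone, given unlimited computation and the exact distances between its members' optimal models. We propose spectral collaborative training (SCT), a one-pass, polynomial-time scheme that receives no similarity information. With $N$ clients and gradients of effective dimension $d_e$, SCT meets the benchmark of every coalition simultaneously, within a factor $O((1+N/d_e)\log^4 N)$. No scheme can avoid the term $N/d_e$. We also prove that partitioning cannot provide such a guarantee. The best partition may lose a factor of nearly $N$, and even when a two-group partition is near-optimal, finding a comparable one can require $\exp(N/\mathrm{polylog}\,N)$ gradient queries.

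## 1 Introduction

Federated learning allows organizations to train models together without exchanging their data. In the cross-silo setting, each organization keeps the resulting model and judges it on its own distribution. Other clients' data reduce its estimation error but may introduce bias. A set of clients that is poorly served can leave and train separately.

Sun, Kountouris and Zhang [1] asked how such clients should collaborate. For a $\mu$-strongly convex, $L$-Lipschitz loss, they bound a client's test error in a group with $D$ samples by a term of order $L^2/(\mu D)$ plus heterogeneity terms. Their scheme, HCCT, substitutes gradient similarity for distribution divergence and merges groups greedily, so the number of groups is not an input. Their analysis leaves open how close the resulting models are to the best achievable, whether some coalition would gain by leaving, and whether a partition is the right object to optimize.

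We answer these questions for the class of losses in their generalization bound. Our contributions are as follows.

- We define the *effective number of groups* $K$ of a coalition from the distances between its members' optimal models. For every such geometry, a coalition that knows the distances has minimax total excess risk $\Omega(KL^2/(\mu\log N))$, under mild size conditions (Theorem 1).
- We prove a statistical and a computational obstruction to partitioning. The second is unconditional and already holds with two groups (Theorem 2).
- Our main result is that one run of SCT gives **every** coalition a total excess risk of $O(K(L^2+N\tau^2)\log^3 N/\mu)$, where $\tau^2=L^2/d_e$ and $K$ belongs to that coalition (Theorem 3). We assume no smoothness, cluster separation, balance of dataset sizes, or majority of similar clients.
- We show that the optimal ratio to the benchmark is $1+N/d_e$, up to logarithms (Corollary 2 and Theorem 4). Hence, when $N\lesssim d_e$, not knowing the similarities costs only logarithmic factors.

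**Organization.** Section 2 reviews related work, and Section 3 gives the model and an example. Section 4 formulates the benchmark and the limits of partitioning. Sections 5 and 6 present and analyze SCT, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Works

**Clustered FL and coalition games.** Clustered FL trains one model per group [1], [2], [3], and its recovery guarantees typically require separated clusters. Donahue and Kleinberg [4] study the stability of partitions as a hedonic game. Deng and Qiao [5] show that fitting a few classifiers to many clients is NP-hard. Our coalitions may deviate to any learning procedure, and our hardness result needs no complexity assumption.

**Optimal personalization.** Minimax rates are known for clients near one common model [6] and for known pairwise discrepancies [7]. Blanchard, Fermanian and Marienwald [8] show that high effective dimension helps in learning aggregation weights for mean estimation, an approach brought to FL in [9]. Duan and Wang [10] adapt to a prescribed structure in the presence of a fraction of outlier tasks; see also [11]. Several of these works bound each client's error under their assumptions. We bound coalition totals, but for all geometries and for coalitions of any size.

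**Spectral multi-task learning.** The closest precedent is the trace-norm bound of Maurer and Pontil [12], which also separates the total and directional size of the noise. It concerns the average over all tasks, scales with a norm bound, and decays as the inverse square root of the sample size. Fast nuclear-norm rates are known for estimating an entire matrix under squared loss [13]. Neither result gives a small coalition a rate determined by its own geometry.

**Multi-group learning.** Competing with the best single model on each of many groups is the subject of [14], [15], and [16] studies fast rates. Standard algorithms enumerate the groups. The recent sample-optimal algorithm of [17] instead uses an oracle that optimizes jointly over groups and models. We handle all $2^N-1$ coalitions without such an oracle, and a comparator may assign a different model to each member. To our knowledge, no earlier method attains the minimax rate of every coalition and geometry at once.

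## 3 Preliminaries

### 3.1 Cross-Silo FL

A server coordinates clients $\mathcal N=\{1,\dots,N\}$. Client $i$ holds $D_i\ge1$ samples from $\mathcal P_i$, and all samples are independent. Models lie in a closed convex set $\mathcal W\subset\mathbb R^M$. By translating and padding, we take $0\in\mathcal W$ and $M\ge N$. The loss is $l(w;z)$, with subgradient $g(w;z)$. The **test** risk of client $i$ is $J_i(w)=\mathbb E_{z\sim\mathcal P_i}l(w;z)$.

**Assumption 1** (Strong convexity and Lipschitz continuity). For all $z$ and $w,w'\in\mathcal W$, we have $\|g(w;z)\|\le L$ and
$$l(w';z)\ge l(w;z)+\langle g(w;z),w'-w\rangle+\tfrac\mu2\|w'-w\|^2 .$$

**Assumption 2** (Directional second moment). For some $0<\tau\le L$ and all $i$, $w\in\mathcal W$ and $v\in\mathbb R^M$,
$$\mathbb E_{z\sim\mathcal P_i}\langle g(w;z),v\rangle^2\le\tau^2\|v\|^2 .$$

Assumption 2 always holds with $\tau=L$. It serves to define the *effective dimension* $d_e=L^2/\tau^2$. For example, consider $\ell_2$-regularized logistic or hinge loss with features satisfying $\|x\|\le1$ and $\mathbb E xx^\top\preceq I/d$, where $d\ge1$. The ball of radius $1/(\mu\sqrt d)$ contains all optimal models. On it we may take $L=2$ and $\tau=2/\sqrt d$, so $d_e=d$.

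Applying Assumption 1 in both directions and taking expectations gives $\operatorname{diam}\mathcal W\le2\tau/\mu$. Let $w_i^*$ minimize $J_i$. For output models $\hat w_i$, the *total excess risk* of a nonempty coalition $S\subseteq\mathcal N$ is
$$\mathcal E(S)=\sum_{i\in S}D_i\big(J_i(\hat w_i)-J_i(w_i^*)\big).$$
Dividing by $D_S=\sum_{i\in S}D_i$ gives the data-weighted average. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix. Constants in $O(\cdot)$ are universal.

### 3.2 Motivating Example

Suppose that the optimal models are equally spaced on a line, with spacing comparable to the error of independent training. Each group pays about $L^2/\mu$ to estimate its model. Each additional member adds at least a comparable bias. Appendix B constructs such an instance, with the following results when $N\le d_e$.

| Collaboration pattern | $\mathbb E\,\mathcal E(\mathcal N)$ in units of $L^2/\mu$ |
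|---|---|
| Independent training | $\Theta(N)$ |
| Global training | $\Omega(N)$ |
| Best partition | $\Theta(N)$ |
| SCT | $O(\log^3N)$ |

Two vectors describe the whole line, but no partition exploits this. The harder situation, which we address, is when such a coalition is hidden among many unrelated clients.

## 4 Problem Formulation

### 4.1 Generalization Performance of an Informed Coalition

Let $\Theta=(\theta_i)_{i\in S}$ be a family of points, with weighted mean $\bar\theta=\sum_{i\in S} D_i\theta_i/D_S$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix with rows $\sqrt{D_i}(\theta_i-\bar\theta)$. The *effective number of groups* is
$$K(S,\Theta)=1+\sum_j\min\{1,\mu s_j/L\}.\tag{1}$$
It depends only on the dataset sizes and the pairwise distances. It is at most one plus the affine dimension of $\Theta$, and hence at most the number of distinct points. Directions along which the clients differ only slightly count fractionally.

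Let $\mathcal R(S,\Theta)$ be the minimax value of $\mathbb E\,\mathcal E(S)$ for a coalition that trains alone. The supremum ranges over all instances, in any dimension, that satisfy Assumptions 1–2 and
$$\|w_i^*-w_j^*\|=\|\theta_i-\theta_j\|\qquad(i,j\in S).$$
The infimum ranges over all estimators that see the members' samples and know the loss, the domain and these distances.

**Theorem 1.** *Suppose that*
$$D_i\ge N+\lceil d_e\rceil\quad\text{and}\quad\|\theta_i-\theta_j\|\le\frac{\tau}{8\mu}\qquad(i,j\in S).\tag{2}$$
*Then*
$$\mathcal R(S,\Theta)\ge\frac{L^2K(S,\Theta)}{4096\,\mu\,(1+\ln N)}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The bound holds separately for every geometry. The distance condition in (2) is within a constant factor of the bound $2\tau/\mu$ that always holds.

### 4.2 Limits of Client Partition

A *partition scheme* chooses a partition of $\mathcal N$, possibly at random and from the data. Each group then deploys the minimizer of its pooled empirical loss. This is the form of collaboration behind the generalization bound of [1]. A *query* returns $l(w;z)$ and $g(w;z)$ for a chosen model and sample.

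**Theorem 2.** *Let $D_i=D\ge1024N^2d_e$ for all $i$.*

*(a) There is an instance with collinear optimal models on which, with probability at least $7/8$, every partition has $\mathcal E(\mathcal N)\ge NL^2/(8\mu)$.*

*(b) Consider a scheme that accesses the loss through at most $q$ queries before choosing its partition. There is an instance on which some partition into at most two groups has $\mathbb E\,\mathcal E(\mathcal N)\le L^2/\mu$, while with probability at least $3/4$ the scheme has*
$$\mathcal E(\mathcal N)\ge\frac{NL^2}{64\,\mu\ln(16(q+N))}.$$

*Proof.* See Appendix B. ∎

Independent training has expected total excess risk $O(NL^2/\mu)$. In part (b), polynomially many queries therefore improve on it by only a logarithmic factor, whatever similarity measure is used.

We accordingly drop the partition constraint. With $W_S^*=(w_i^*)_{i\in S}$, our problem is to find a scheme with the smallest $\rho$ such that
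$$\textbf{P1}:\qquad\mathbb E\,\mathcal E(S)\le\rho\,\mathcal R(S,W_S^*)\quad\text{for every coalition }S,$$
on all instances whose optimal models satisfy (2). This is an approximate core condition: by leaving, no coalition can guarantee itself a risk that is smaller by more than a factor $\rho$.

## 5 Spectral Collaborative Training Scheme

SCT runs in phases of roughly doubling length. Each client starts a phase with an *anchor* $a_i$, its average model from the previous phase. Two mechanisms then act together. Each client adapts within the spans of random subsets of the anchors. Meanwhile, the server applies a correction along directions in which the clients' accumulated gradients are correlated.

Set
$$c=\frac\mu{512},\quad L_0=2L,\quad\tau_0=3\tau,\quad\eta=\frac c{6\tau_0^2},\quad\gamma=\frac1{4\sqrt{L_0^2+N\tau_0^2}}.$$
The set of *levels* is $\mathcal M=\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}\cup\{\infty\}$.

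Phases are numbered backwards, $k=\lfloor\log_2\max_iD_i\rfloor,\dots,1,0$. In phase $k$, client $i$ uses
$$n_{i,k}=\lfloor D_i/2^k\rfloor-\lfloor D_i/2^{k+1}\rfloor$$
samples. Put $\omega_i=D_i/\sum_k2^{-k}n_{i,k}$, which lies in $[1,2]$.

**Algorithm 1: Spectral Collaborative Training (SCT)**

In each phase $k$, write $n_i=n_{i,k}$ and do the following.

1. Let $a_i$ be the average of client $i$'s models $w_i$ in the previous phase, or $0$ if it had none.
2. Order the clients uniformly at random. Let $V_m$ be the span of the first $\min\{m,N\}$ anchors for finite $m$, and let $V_\infty=\mathbb R^M$. Let $P_m$ be the orthogonal projection onto $V_m$.
3. Initialize $u_{i,m}=P_ma_i$ and $p_{i,m}=1$ for $m\in\mathcal M$. Initialize $X=0\in\mathbb R^{N\times M}$ and $\lambda=0\in\mathbb R^N$.
4. In epoch $t=1,\dots,\max_in_i$, first form
$$A=\begin{pmatrix}-\operatorname{diag}(\lambda)&X\\X^\top&0\end{pmatrix}.$$
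Then process all clients with $n_i\ge t$ in parallel.
   - **Model.** Let $y_i$ be $2\gamma/\sqrt{n_i}$ times row $i$ of the upper right block of $e^A$. Send client $i$ the model $w_i=\operatorname{Proj}_{\mathcal W}(\tilde w_i)$, where
   $$\tilde w_i=\frac{\sum_mp_{i,m}u_{i,m}-y_i/\eta}{\sum_mp_{i,m}}.\tag{3}$$
   - **Gradient.** The client uploads $g(w_i;z)$ for an unused sample $z$. Set $g_i=\omega_ig(w_i;z)$. If $\langle g_i,\tilde w_i-w_i\rangle<0$, remove from $g_i$ its component along $\tilde w_i-w_i$.
   - **Shared state.** With $x_i=\gamma g_i/\sqrt{n_i}$, add $x_i$ to row $i$ of $X$ and add $4\|x_i\|^2$ to $\lambda_i$.
   - **Levels.** For each $m$, let $\xi=\eta\langle g_i,w_i-u_{i,m}\rangle$ and $\zeta=\eta\tau_0\|w_i-u_{i,m}\|$. Update
   $$p_{i,m}\leftarrow p_{i,m}(1+\xi+\xi^2/2)e^{-\zeta^2},$$
   $$u_{i,m}\leftarrow\operatorname{Proj}_{\{u\in V_m:\ \|u\|\le2\tau/\mu\}}\Big(u_{i,m}-\frac{g_i+c(u_{i,m}-w_i)}{4cn_i}\Big).$$

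Return $\hat w_i=(\omega_i/D_i)\sum_k2^{-k}\sum_tw_i^{k,t}$, where $w_i^{k,t}$ is the model sent in epoch $t$ of phase $k$.

### 5.1 Discussions

**Role of gradient similarity.** The correction $y_i$ is a linear combination of the clients' accumulated gradients. Its coefficients are determined by $n_i$, $\lambda$ and the similarity matrix $XX^\top$. SCT thus uses the same kind of information as HCCT, but applies a matrix function to it instead of rounding it to a partition.

**Computational complexity.** Each client computes one gradient per sample, over $\max_iD_i$ epochs in total. The matrix $A$ is supported on a subspace of dimension $2N$. An epoch therefore costs the server $O(N^2M)$ arithmetic operations, one $2N\times2N$ matrix exponential, and at most $N$ projections onto $\mathcal W$.

**Origin of the components.** We use potential-based prediction [18], matrix exponential potentials [19], [20], and quadratic surrogate losses [21]. The weight update uses Catoni's factor [22], the treatment of constraints follows the idea of [23], and doubling phases appear in [24]. The random spans of anchors are what allow these tools to give a fast rate for every coalition.

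## 6 Generalization Analysis

**Theorem 3.** *Under Assumptions 1–2, SCT satisfies the following for a universal constant $C$.*

*(a) For every coalition $S$ and every fixed family $\Theta=(\theta_i)_{i\in S}$ in $\mathcal W$,*
$$\sum_{i\in S}D_i\big(\mathbb EJ_i(\hat w_i)-J_i(\theta_i)\big)\le C\,K(S,\Theta)\,\frac{L^2+N\tau^2}{\mu}\,\ln^3(2N).\tag{4}$$

*(b) For every client $i$,*
$$\mathbb EJ_i(\hat w_i)-J_i(w_i^*)\le C\,\frac{L^2+\tau^2\ln(2N)}{\mu D_i}.$$

*Proof outline.* Fast rates are usually obtained by restarting from the current estimates. Here that destroys the structure, because the differences $\theta_i-a_i$ can have full rank even when $\Theta$ has rank one. The server cannot restore low rank directly, since it does not know $S$.

We instead split $\theta_i$ into a part in $V_{m_i}$ and a remainder. Client $i$ learns the first part at a cost proportional to $m_i\tau^2$. Lemma 1 shows that suitable levels sum to about $KN\ln N$ over the coalition, up to the anchors' own error. The remainders are about as small as that error, and they have approximate rank $O(K\ln N)$, so the shared correction handles them. One potential controls both mechanisms without reference to $S$. Strong convexity in each phase then pays for the anchors' error in the next. Appendices C and D give the full proof.

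Part (b) shows that each client retains the rate of independent training, up to at most a logarithm, for every $N$. Taking all $\theta_i$ equal in (a) gives the following.

**Corollary 1.** *If $N\le d_e$, then every coalition $S$ satisfies*
$$\sum_{i\in S}\frac{D_i}{D_S}\mathbb EJ_i(\hat w_i)\le\min_{\theta\in\mathcal W}\sum_{i\in S}\frac{D_i}{D_S}J_i(\theta)+\frac{2CL^2\ln^3(2N)}{\mu D_S}.$$

Thus every possible group obtains the estimation term of [1], up to logarithms, without being formed. Summing over the groups of any partition shows that SCT competes with the best partition.

When $N\le d_e$, SCT has $\mathbb E\,\mathcal E(\mathcal N)=O(L^2\ln^3(2N)/\mu)$ on both families of instances in Theorem 2, using $ND$ queries. To match this in part (b), a partition scheme needs $\exp(\Omega(N/\ln^3N))$ queries.

Combining Theorems 1 and 3 gives a solution to P1.

**Corollary 2.** *SCT satisfies P1 with $\rho=O\big((1+N/d_e)\ln^4(2N)\big)$.*

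Every scheme has $\rho\ge1$, by taking $S=\mathcal N$ in the definition of the minimax value. The term $N/d_e$ is also necessary.

**Theorem 4.** *Let $D_i=D\ge\max\{4,N+\lceil d_e\rceil\}$. Every scheme satisfying P1, regardless of its computational cost, has $\rho\ge N/(1536\,d_e)$.*

*Proof.* See Appendix E. ∎

## 7 Conclusions

For strongly convex Lipschitz losses, one efficient scheme can serve every coalition almost as well as that coalition could serve itself with full knowledge of its geometry. The optimal factor is $1+N/d_e$, up to logarithms. Training separate models on a partition cannot achieve this.

Our coalition guarantees concern expected, data-weighted risks, and they assume that clients follow the protocol. The constants and logarithms are not optimized, and we make no empirical claims. Reducing the number of communication rounds and treating non-convex losses remain open.

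## Appendix A: Proof of Theorem 1

Notation introduced in Appendices A, B and E is local to each. Samples carry their client's index, so all clients formally share one loss.

**Choosing a scale.** Put $b=L/32$ and $d=N+\lceil d_e\rceil$. Let $\nu\le|S|-1$ be the rank of the centered matrix in (1), and let $f_1,\dots,f_\nu$ be its left singular vectors. Together with $f_0=(\sqrt{D_i/D_S})_{i\in S}$, they are orthonormal.

Set $\sigma_0=b/\mu$ and $\sigma_j=\min\{s_j,b/\mu\}$. This sequence is nonincreasing and its sum is at least $bK/\mu$, where $K=K(S,\Theta)$. Comparison with the harmonic series gives an $r\in\{1,\dots,\nu+1\}$ such that $t=\sigma_{r-1}$ satisfies
$$rt\ge\frac{bK}{\mu(1+\ln N)}.\tag{5}$$

**The instance.** Let $\phi_i=(f_0(i),\dots,f_{r-1}(i))^\top$, so that $\|\phi_i\|\le1$ and $\sum_i\|\phi_i\|^2=r$. Draw $V\in\mathbb R^{d\times r}$ uniformly among matrices with orthonormal columns. Define
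$$h_i=tV\phi_i/\sqrt{D_i},\qquad m_i=(b/t)h_i,\qquad\rho_i=\|h_i\|.$$
The norms $\rho_i$ and $\|m_i\|$ do not depend on $V$, and
$$\mu\rho_i\le\|m_i\|\le b/\sqrt d\le\tau/32.$$

Let $x_i\in\mathbb R^N$ have $j$-th coordinate $f_j(i)\sqrt{(s_j^2-t^2\mathbf 1\{j<r\})/D_i}$ for $1\le j\le\nu$, and zeros elsewhere. The points $(x_i,h_i)$ have exactly the pairwise distances of $\Theta$. Indeed, $f_0$ contributes a common translation, and each other $f_j$ has total squared coefficient $s_j^2$. Also, $\|x_i\|\le\|\theta_i-\bar\theta\|\le\tau/(8\mu)$.

Let $\mathcal W$ be the ball of radius $\tau/(4\mu)$ in $\mathbb R^{N+d}$, which contains these points. A sample $z$ of client $i$ has independent coordinates in $\{\pm L/(4\sqrt d)\}$ and mean $m_i$. The loss is
$$l((x,y);z)=\tfrac\mu2\|x-x_i\|^2+\tfrac\mu2\|y\|^2+2\|m_i\|(\|y\|-\rho_i)_+-\langle z,y\rangle .$$
It does not depend on $V$. The subgradient of its first three terms has norm at most $7\tau/16$. Moreover, $\|z\|=L/4$ and $\mathbb E\langle z,v\rangle^2\le\tau^2\|v\|^2/4$. Hence Assumptions 1–2 hold.

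Projecting $y$ onto the ball of radius $\rho_i$ cannot increase $J_i$. Since $\|m_i\|\ge\mu\rho_i$, it follows that $w_i^*=(x_i,h_i)$ and $J_i(w_i^*)\le-\|m_i\|\rho_i/2$. Let $y_i'$ be this projection of the estimator's $y$-component. Then $J_i(\hat w_i)\ge-\langle m_i,y_i'\rangle$, so
$$\mathcal E(S)\ge\frac{btr}2-b\langle V,Y\rangle,\qquad Y=\sum_i\sqrt{D_i}\,y_i'\phi_i^\top .\tag{6}$$
Orthonormality of the $f_j$ gives $\|Y\|_F^2\le\sum_iD_i\rho_i^2=t^2r$.

**Bounding the correlation.** Write a standard Gaussian $d\times r$ matrix as $\Gamma=VW^{1/2}$, where $W=\Gamma^\top\Gamma$ is independent of $V$. By rotation invariance, $\mathbb EW^{1/2}=\kappa I$ for some $\kappa>0$. Hölder's inequality gives
$$rd=\mathbb E\operatorname{tr}W\le(r\kappa)^{2/3}(\mathbb E\operatorname{tr}W^2)^{1/3}.$$
Since $\mathbb E\operatorname{tr}W^2=rd(d+r+1)$ and $d\ge r+1$, we obtain $\kappa^2\ge d/2$. As $\mathbb E[\Gamma\mid V]=\kappa V$, Jensen's inequality yields $\mathbb Ee^{\langle V,Y_0\rangle}\le e^{\|Y_0\|_F^2/d}$ for every fixed $Y_0$.

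Compare each sample with the uniform distribution on its cube, bounding the KL divergence by $\chi^2$ in each coordinate. This gives
$$I(V;\text{data})\le\sum_iD_i\,\frac{16d\|m_i\|^2}{L^2}=\frac{dr}{64}.$$
By the Donsker–Varadhan inequality, for every $a>0$,
$$a\,\mathbb E\langle V,Y\rangle\le dr/64+a^2t^2r/d.$$
Taking $a=d/(8t)$ gives $\mathbb E\langle V,Y\rangle\le tr/4$. By (6), the Bayes risk is at least $btr/4$, and (5) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $d=4(ND)^2$. Let $\mathcal W$ be the product of the balls of radius $\tau/(8\mu)$ in $\mathbb R^N$ and $\mathbb R^d$. Client $i$ has loss
$$f_i(x)+\tfrac\mu2\|y\|^2-\langle z,y\rangle,$$
where $z$ is uniform on $\{\pm(L/2)e_j:j\le d\}$. Below, $f_i$ is $\mu$-strongly convex with subgradients of norm at most $3\tau/8$. Assumptions 1–2 then hold, and the excess risk is a sum of nonnegative $x$- and $y$-parts.

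With probability at least $7/8$, all $ND$ samples use different coordinates. Call this event $F$. On $F$, every group $G$ has sample mean $\bar z_G$ with $\|\bar z_G\|^2=L^2/(4D|G|)$. It deploys the feasible point $y=\bar z_G/\mu$, so its total $y$-excess is exactly $L^2/(8\mu)$. For a fixed group, the unconditional expectation of its $y$-excess is at most the same value.

**Part (a).** Take $f_i(x)=\frac\mu2\|x-i\epsilon e_1\|^2$ with $\epsilon=L/(\mu\sqrt D)$. Note that $N\epsilon\le\tau/(8\mu)$. For any $x$, at most one index $i$ has $\|x-i\epsilon e_1\|<\epsilon/2$. A group's $x$-excess is therefore at least $(|G|-1)L^2/(8\mu)$. Adding its $y$-excess and summing over groups proves the claim on $F$.

**Part (b).** We hide a long direction in a convex body, an idea from oracle lower bounds for the diameter [25]. Put
$$R^2=2\ln(16(q+N)),\qquad\epsilon=\frac L{\mu N\sqrt D}.$$
For $\sigma\in\{\pm1\}^N$, let $\mathcal K_\sigma$ be the convex hull of $\pm\epsilon\sigma$ and the centered ball of radius $\epsilon R$. Writing $x_i$ for the $i$-th coordinate of $x$, define
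$$f_i(x)=\tfrac\mu2\|x\|^2+\tfrac\tau8\big[(\epsilon-x_i)_++\operatorname{dist}(x,\mathcal K_\sigma)\big].$$
For the distance term, the oracle returns its gradient outside $\mathcal K_\sigma$ and zero inside.

Split the clients by the sign of $\sigma_i$. The respective points $x=\pm\epsilon\sigma$ give $f_i=\mu\epsilon^2N/2$ for every member. This partition has total $x$-excess at most $L^2/(2\mu)$, and hence $\mathbb E\,\mathcal E(\mathcal N)\le L^2/\mu$. The same two points, with $y=0$, serve as comparators for SCT in Theorem 3.

Now draw $\sigma$ uniformly. Run the scheme with $\mathcal K_\sigma$ replaced by the ball. Its queries and partition are then independent of $\sigma$. By Hoeffding's inequality, with probability at least $1-2(q+N)e^{-R^2/2}=7/8$, every queried $x$ and every output group $G$ satisfy
$$|\langle x,\sigma\rangle|\le R\|x\|,\qquad\Big|\sum_{i\in G}\sigma_i\Big|\le R\sqrt{|G|}.$$
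The first inequality implies that $x$ has the same projection onto $\mathcal K_\sigma$ as onto the ball. Thus the run on the true instance is identical.

The second inequality implies that, for every $x$,
$$\sum_{i\in G}x_i\le\sqrt{|G|}\,\big(\epsilon R+\operatorname{dist}(x,\mathcal K_\sigma)\big).$$
If $|G|\ge4R^2$, this gives $\sum_{i\in G}f_i(x)\ge\tau\epsilon|G|/16$. On the other hand, $\min f_i\le f_i(\epsilon e_i)=\mu\epsilon^2/2\le\tau\epsilon/32$. Whatever model it deploys, such a group has total excess at least
$$D|G|\tau\epsilon/32\ge|G|L^2/\mu.$$

On $F$, every smaller group has total excess at least $L^2/(8\mu)\ge|G|L^2/(32R^2\mu)$. Summing over groups gives the claimed bound with probability at least $3/4$. By averaging, this also holds for some fixed $\sigma$. ∎

## Appendix C: Additional Lemmas

The first lemma shows that random spans approximate any nearly low-rank subfamily, whatever the other vectors are. Its leave-one-out counting is related to the analysis of uniform row sampling in [26].

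**Lemma 1.** *Fix $b_1,\dots,b_N\in\mathbb R^M$, a set $S\subseteq\mathcal N$, a subspace $U$ of dimension at most $r$, and $\beta>0$. Order the vectors uniformly at random, and let $V_j$ be the span of the first $j$. Let $j_i$ be the least $j\ge1$ with $\operatorname{dist}^2(b_i,V_j)\le\beta j$. Then*
$$\beta\,\mathbb E\sum_{i\in S}j_i\le4\sum_{i\in S}\operatorname{dist}^2(b_i,U)+\beta N(1+2r\ln N).$$

*Proof.* Fix $1\le j<N$. Put $\nu=\beta j$ and $S_j=\{i\in S:\operatorname{dist}^2(b_i,U)\le\nu/4\}$. Given an index set $T$, call $i\in T\cap S_j$ *isolated* if $b_i$ has squared distance greater than $\nu$ from the span of the other vectors in $T$.

We claim that at most $2r$ indices are isolated. Suppose there are $n>r$ of them, and let $\Gamma$ be their Gram matrix, which is invertible. The entry $(\Gamma^{-1})_{ii}$ is the inverse squared distance from $b_i$ to the span of the other $n-1$ vectors. Hence $\operatorname{tr}\Gamma^{-1}\le n/\nu$. By the Eckart–Young theorem, the $n-r$ smallest eigenvalues of $\Gamma$ sum to at most $n\nu/4$. Cauchy–Schwarz applied to these eigenvalues gives $(n-r)^2\le n^2/4$, so $n\le2r$.

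Let $F_j$ count the $i\in S_j$ with $\operatorname{dist}^2(b_i,V_j)>\nu$. None of them is among the first $j$ indices. Thus the index in position $j+1$ is one of them with probability $\mathbb EF_j/(N-j)$. Conditioning instead on the set of the first $j+1$ indices, the claim bounds this probability by $2r/(j+1)$. Therefore $\mathbb EF_j\le2rN/(j+1)$.

Finally,
$$\sum_{i\in S}j_i\le|S|+\sum_{j=1}^{N-1}\big(|S\setminus S_j|+F_j\big).$$
An index $i\in S$ lies outside $S_j$ for at most $4\operatorname{dist}^2(b_i,U)/\beta$ values of $j$. Summing proves the lemma. ∎

We next record properties of the modified gradient. Conditionally on the past, for every fixed $v$ and every $\theta\in\mathcal W$,
$$\|g_i\|\le L_0,\qquad\mathbb E\langle g_i,v\rangle^2\le\tau_0^2\|v\|^2,\qquad\langle g_i,w_i-\tilde w_i\rangle\le0,\tag{7}$$
$$\omega_i\langle g(w_i;z),w_i-\theta\rangle\le\langle g_i,w_i-\theta\rangle.\tag{8}$$
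Indeed, $g_i$ is either $\omega_ig(w_i;z)$ or its projection onto a hyperplane through the origin that is fixed before $z$ is drawn. This gives the norm bound and a second moment of at most $8\tau^2\|v\|^2$. The last inequality in (7) holds by construction. The modification adds a nonnegative multiple of $\tilde w_i-w_i$, and $\langle\tilde w_i-w_i,w_i-\theta\rangle\ge0$, which proves (8).

In the next two lemmas, we fix a phase and condition on the earlier phases and the current ordering. Sums over $t$ range over the client's epochs in this phase. Let $H=\lceil\log_2N\rceil+1$ be the number of finite levels, and let $\Lambda=\ln(2N(H+4))$.

**Lemma 2.** *At the end of the phase, $\mathbb E\|X\|\le\Lambda+1$. Moreover, for all $i$ and $m$,*
$$\mathbb E\sum_t\langle g_i,w_i-u_{i,m}\rangle\le\frac\Lambda\eta+\frac c4\,\mathbb E\sum_t\|w_i-u_{i,m}\|^2.\tag{9}$$

*Proof.* Define
$$\Psi=\operatorname{tr}e^A-(M-N),\qquad\Phi=\Psi+\sum_{i,m}p_{i,m}.$$
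Choose a $2N$-dimensional subspace $F\subseteq\mathbb R^N\oplus\mathbb R^M$ that contains $\mathbb R^N$ and the rows of $X$. The matrix $A$ preserves $F$ and vanishes on $F^\perp$. Thus $\Psi$ is the trace of $e^A$ on $F$, and
$$\operatorname{tr}(e^AR)\le\Psi\|R\|+\operatorname{tr}R\quad(R\succeq0),\qquad\ln\Psi\ge\|X\|-\max_i\lambda_i.\tag{10}$$
Throughout the phase, $\lambda_i\le4\gamma^2L_0^2\le1/4$.

*Change of $\Psi$ in one epoch.* Condition on the past. View $e_i$ and $x_i$ as orthogonal vectors in $\mathbb R^N\oplus\mathbb R^M$. Each active client adds to $A$ an independent matrix
$$Z_i=Y_i-4\|x_i\|^2e_ie_i^\top,\qquad Y_i=e_ix_i^\top+x_ie_i^\top.$$
We use $(P+Q)^2\preceq2P^2+2Q^2$ for symmetric matrices, and $e^Z\preceq I+Z+Z^2$ for $\|Z\|\le1$. Since $\|x_i\|\le1/4$, these give
$$Z_i^2\preceq4\|x_i\|^2e_ie_i^\top+2x_ix_i^\top,\qquad e^{Z_i}\preceq I+Y_i+2x_ix_i^\top.$$
Consequently, $\ln\mathbb Ee^{Z_i}\preceq\mathbb Ee^{Z_i}-I\preceq\mathbb EY_i+2\mathbb Ex_ix_i^\top$.

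With sums over the active clients, set
$$\bar Y=\sum_i\mathbb EY_i,\quad\Sigma=2\sum_i\mathbb Ex_ix_i^\top,\quad\epsilon=\sum_i\frac{\gamma^2\tau_0^2}{n_i},\quad\epsilon'=\sum_i\frac{\gamma^2L_0^2}{n_i}.$$
Then $\epsilon\le1/16$, and (7) gives
$$\|\bar Y\|^2\le\epsilon,\qquad\operatorname{tr}\bar Y^2\le2\epsilon,\qquad\|\Sigma\|\le2\epsilon,\qquad\operatorname{tr}\Sigma\le2\epsilon'.$$
Hence $e^{\bar Y+\Sigma}\preceq I+\bar Y+R$, where $R=\Sigma+2\bar Y^2+2\Sigma^2\succeq0$ satisfies $\|R\|\le5\epsilon$ and $\operatorname{tr}R\le3\epsilon'+4\epsilon$.

For fixed symmetric $A$ and independent symmetric $Z_i$, [27, Lemma 3.4] gives
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\ln\mathbb Ee^{Z_i}\Big).$$
Apply monotonicity of the trace exponential, the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$, and (10). Since $\operatorname{tr}(e^AY_i)=\langle g_i,y_i\rangle$, the updated value $\Psi^+$ satisfies
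$$\mathbb E\Psi^+\le(1+5\epsilon)\Psi+3\epsilon'+4\epsilon+\sum_i\mathbb E\langle g_i,y_i\rangle.\tag{11}$$

*Change of the weights.* We have $\|w_i-u_{i,m}\|\le4\tau/\mu$, so $\zeta\le1/2$. By (7), $\mathbb E\xi^2\le\zeta^2$ and thus $|\mathbb E\xi|\le1/2$. Therefore
$$1+\mathbb E\xi+\zeta^2/2\le(1+\mathbb E\xi)(1+\zeta^2)\le(1+\mathbb E\xi)e^{\zeta^2},$$
which gives $\mathbb Ep_{i,m}^+\le p_{i,m}(1+\mathbb E\xi)$.

*Cancellation.* By (3) and (7), the first-order terms of client $i$ add up to
$$\mathbb E\Big\langle g_i,\ y_i+\eta\sum_mp_{i,m}(w_i-u_{i,m})\Big\rangle=\eta\Big(\sum_mp_{i,m}\Big)\mathbb E\langle g_i,w_i-\tilde w_i\rangle\le0.$$
Thus $\mathbb E\Phi^+\le(1+5\epsilon)\Phi+3\epsilon'+4\epsilon$. The numbers $\epsilon$ and $\epsilon'$ are deterministic, and their sums over the phase are at most $1/16$ and $N/16$. Initially $\Phi=N(H+3)$. At the end of the phase, therefore,
$$\mathbb E\Phi\le e^{5/16}N(H+4)\le e^\Lambda.$$

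Jensen's inequality and (10) now give the bound on $\mathbb E\|X\|$. Likewise, $\mathbb E\ln p_{i,m}\le\Lambda$. Since $(1+\xi+\xi^2/2)(1-\xi+\xi^2/2)\ge1$, we have $\ln(1+\xi+\xi^2/2)\ge\xi-\xi^2/2$. It follows that
$$\mathbb E\sum_t\xi\le\Lambda+\tfrac32\,\mathbb E\sum_t\zeta^2.$$
Dividing by $\eta$ proves (9), because $\frac32\eta\tau_0^2=c/4$. ∎

**Lemma 3.** *Let $n_i\ge1$, $m\in\mathcal M$, $\theta\in\mathcal W$ and $v=P_m\theta$. Then*
$$\mathbb E\sum_t\langle g_i,w_i-v\rangle\le\frac c2\,\mathbb E\sum_t\|w_i-v\|^2+2cn_i\|a_i-\theta\|^2+\frac\Lambda\eta+\frac{\min\{m\tau_0^2,L_0^2\}}{4c}.$$

*Proof.* Write $u=u_{i,m}$ and $h=1/(4cn_i)$. The point $v$ belongs to the set onto which $u$ is projected. That projection factors through $P_m$, so nonexpansiveness gives
$$\langle g_i+c(u-w_i),u-v\rangle\le\frac{\|u-v\|^2-\|u^+-v\|^2}{2h}+h\|P_mg_i\|^2+hc^2\|u-w_i\|^2.$$
Use $2\langle u-w_i,u-v\rangle\ge\|u-w_i\|^2-\|w_i-v\|^2$ and $hc^2\le c/4$. Initially $u-v=P_m(a_i-\theta)$. Summing over epochs yields
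$$\sum_t\Big(\langle g_i,u-v\rangle+\frac c4\|u-w_i\|^2\Big)\le\frac c2\sum_t\|w_i-v\|^2+2cn_i\|a_i-\theta\|^2+h\sum_t\|P_mg_i\|^2.$$
By (7), $\mathbb E\|P_mg_i\|^2\le\min\{m\tau_0^2,L_0^2\}$. Taking expectations and adding (9) proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Fix $S$ and $\Theta$. Write $K=K(S,\Theta)$ and
$$B=K(L^2+N\tau^2)\ln^3(2N)/\mu.$$

**Decomposing the comparators.** Let $U$ be spanned by $\bar\theta$ and the right singular vectors in (1) with $s_j>L/\mu$. Let $\Delta$ have rows $\sqrt{D_i}(I-P_U)\theta_i$. It equals the part of the centered matrix with singular values at most $L/\mu$, multiplied by $I-P_U$. Hence
$$r:=\dim U\le K,\qquad\|\Delta\|_*\le LK/\mu,\qquad\|\Delta\|_F^2\le L^2K/\mu^2.\tag{12}$$

**Bounding one phase.** Sums over $i$ below range over the members of $S$ with $n_i\ge1$. Define
$$\alpha=\sum_in_i\|a_i-\theta_i\|^2,\quad Q=\sum_{i,t}\|w_i-\theta_i\|^2,\quad\mathrm{Reg}=\sum_{i,t}\langle g_i,w_i-\theta_i\rangle.$$

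Condition on the earlier phases. Apply Lemma 1 with $b_i=\sqrt{n_i}\,a_i$ and $\beta=\tau_0^2/c^2$. These vectors generate the same spans as the anchors, since $n_i=0$ implies $a_i=0$. Also,
$$\sum_i\operatorname{dist}^2(b_i,U)\le2\alpha+2\|\Delta\|_F^2.$$
By (12), the quantity $T=\beta\sum_ij_i$ therefore satisfies
$$\mathbb ET\le8\alpha+O(B/\mu).\tag{13}$$

Now condition on the ordering as well. Let $m_i$ be the least power of two that is at least $j_i$, so that $m_i\in\mathcal M$ and $m_i\le2j_i$. Put $v_i=P_{m_i}\theta_i$. Let $Z\in\mathbb R^{N\times M}$ have rows $\sqrt{n_i}(\theta_i-v_i)$ for these clients, and zero rows otherwise. This matrix is fixed under our conditioning. Since $\operatorname{dist}^2(b_i,V_{m_i})\le\beta j_i$,
$$\|Z\|_F^2\le2\alpha+2T.\tag{14}$$

Split $Z=Z'+Z''$ according to $\theta_i=P_U\theta_i+(I-P_U)\theta_i$. Each row of $Z'$ lies in one of the $H$ spaces $(I-P_m)U$, so $\operatorname{rank}Z'\le rH$. At each level, the rows of $Z''$ are obtained from rows of $\Delta$ by scaling down and applying a common projection. Thus $\|Z''\|_F\le\|\Delta\|_F$ and $\|Z''\|_*\le H\|\Delta\|_*$. Together with (12), this gives
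$$\|Z\|_*\le\sqrt{rH}\,\|Z\|_F+2HLK/\mu.\tag{15}$$

At the end of the phase, row $i$ of $X$ is $\gamma\sum_tg_i/\sqrt{n_i}$. Therefore
$$\mathrm{Reg}=\sum_{i,t}\langle g_i,w_i-v_i\rangle-\frac{\langle X,Z\rangle}\gamma.$$
Apply Lemma 3 to the first term, using $\|w_i-v_i\|^2\le2\|w_i-\theta_i\|^2+2\|\theta_i-v_i\|^2$. For the second, use $|\langle X,Z\rangle|\le\|X\|\|Z\|_*$ and Lemma 2. We obtain
$$\mathbb E\,\mathrm{Reg}\le c\,\mathbb EQ+c\|Z\|_F^2+2c\alpha+\frac{N\Lambda}\eta+\frac{cT}2+\frac{\Lambda+1}\gamma\|Z\|_*.$$
Here $N\Lambda/\eta=O(B)$. By (15) and Young's inequality, the last term is at most
$$c\|Z\|_F^2+\frac{(\Lambda+1)^2rH}{4c\gamma^2}+\frac{2(\Lambda+1)HLK}{\gamma\mu}=c\|Z\|_F^2+O(B).$$
Inserting (14) gives $\mathbb E\,\mathrm{Reg}\le c\,\mathbb EQ+6c\alpha+\frac92cT+O(B)$. Remove the conditioning and use (13). Restoring the phase index, we have
$$\mathbb E\,\mathrm{Reg}_k\le c\,\mathbb EQ_k+42c\,\mathbb E\alpha_k+O(B).\tag{16}$$

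**Completing the proof.** The definition of $n_{i,k}$ gives $n_{i,k}\le2n_{i,k+1}+1$. If $n_{i,k+1}\ge1$, then $n_{i,k}\le3n_{i,k+1}$, and we apply Jensen's inequality to the average defining $a_i$. Otherwise $n_{i,k}\le1$, and we use the diameter bound. With $Q_{k+1}=0$ for the first phase, this shows that
$$\alpha_k\le3Q_{k+1}+4|S|\tau^2/\mu^2.\tag{17}$$

The output $\hat w_i$ is a convex combination of the models $w_i^{k,t}$. Jensen's inequality, Assumption 1, (8) and $\omega_i\ge1$ give
$$\sum_{i\in S}D_i\big(\mathbb EJ_i(\hat w_i)-J_i(\theta_i)\big)\le\sum_k2^{-k}\Big(\mathbb E\,\mathrm{Reg}_k-\frac\mu2\mathbb EQ_k\Big).$$
By (16) and (17), the right side is at most
$$\Big(253c-\frac\mu2\Big)\sum_k2^{-k}\,\mathbb EQ_k+O(B).$$
Since $\mu/2=256c$, the first term is nonpositive. This proves (a).

For (b), take $S=\{i\}$, $\theta_i=w_i^*$ and $m=\infty$ in Lemma 3. This gives (16) directly, with $(L^2+\tau^2\ln(2N))/\mu$ in place of $B$. The same summation over phases completes the proof. ∎

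## Appendix E: Proof of Theorem 4

Let $\mathcal W=[-\tau/(2\mu),\tau/(2\mu)]$ and $l(w;z)=\mu w^2/2-zw$. Put $\epsilon=1/(4\sqrt D)$ and draw independent uniform signs $\sigma_i$. Client $i$ observes $z\in\{\pm\tau/2\}$ with mean $\sigma_i\epsilon\tau/2$. Then $w_i^*=\sigma_i\epsilon\tau/(2\mu)$. Assumptions 1–2 and condition (2) hold.

The KL divergence between the two possible laws of a client's dataset is
$$D\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac3{16}.$$
The other datasets are independent of $\sigma_i$. By Pinsker's inequality, every estimate of $\sigma_i$ is wrong with probability at least $1/3$. A model of the wrong sign has excess risk at least $\tau^2/(128\mu D)$. Hence, for some choice of signs,
$$\mathbb E\,\mathcal E(\mathcal N)\ge\frac{N\tau^2}{384\mu}.$$

Now consider any instance with the same pairwise distances. The distances identify at most two groups, each with a common optimal model. Let each group minimize its pooled empirical loss. For a group with $n$ samples, replacing one sample moves the minimizer by at most $2L/(\mu n)$, and changes any loss value by at most $2L^2/(\mu n)$.

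The replace-one argument of [28] exchanges each sample with an independent copy of itself, so it does not require identical distributions. It bounds the group's expected total excess risk by $2L^2/\mu$. Thus $\mathcal R(\mathcal N,W_{\mathcal N}^*)\le4L^2/\mu$, and
$$\rho\ge\frac{N\tau^2}{1536L^2}=\frac N{1536\,d_e}.\qquad∎$$
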